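\documentclass[draftclsnofoot,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[linesnumbered,ruled]{algorithm2e}
\usepackage{cite}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\KK}{\mathcal{K}}
\newcommand{\XX}{\mathcal{X}}
\newcommand{\tO}{\tilde{O}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Faster Min-Max Optimization by Sampling the Max Operator, with Application to Bounding Spheres}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider the running time of minimizing the maximum of $n$ functions on $\RR^d$ that are $\alpha$-strongly convex and $\beta$-smooth, with gradient norms at most $L$ in the search domain. For a target gap $\delta$, let $\kappa=\beta/\alpha$ and $\Gamma=L^2/(\alpha\delta)$. Accelerated descent on the smoothed maximum makes $\tO(\sqrt{\kappa+\Gamma})$ passes over the functions. We give a randomized algorithm whose total cost, all arithmetic included, is that of $\tO(\kappa^{1/3}+\sqrt{(\kappa+\Gamma)/n})$ passes. When $\Gamma\ge\kappa$ and a gradient costs $O(d)$, this is $\tO(nd\kappa^{1/3}+d\sqrt{n\Gamma})$ time. It improves both running times of Carmon, Jambulapati, Jin and Sidford, namely $\tO(nd\Gamma^{1/3}+d\sqrt{n\Gamma})$ and $\tO(nd\kappa^{1/3}+d\Gamma+n\Gamma\kappa^{-2/3})$. In high dimension it is optimal up to logarithmic factors for $\kappa\le\Gamma\le n\kappa^{2/3}$. We apply the method to bounding spheres in which every point has its own metric.
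\end{abstract}

\section{Introduction}
Minimizing the largest of many convex costs is a basic task in facility location, robust learning and computational geometry. Its difficulty comes from two sources. The maximum is non-smooth even when its components are smooth, and one of its subgradients ordinarily requires a scan of all $n$ components.

Smoothing \cite{Nesterov05} addresses the first difficulty. For strongly convex and smooth components, Gokcesu, Gokcesu and Kozat \cite[Theorem~1]{GKK} reach a gap $\delta$ in $\tO(\sqrt{\kappa+\Gamma})$ iterations, where $\kappa$ is the condition number and $\Gamma=L^2/(\alpha\delta)$. Every iteration is a full scan. To compare running times, suppose that $\delta$ is small enough that $\Gamma\ge\kappa$, and that one gradient costs $O(d)$. Their time is then $\tO(nd\sqrt\Gamma)$.

Several other methods apply, and we translate their guarantees to the strongly convex case by the usual restarts. Nesterov's linearization method \cite[Sec.~2.3]{NesterovBook}, with subproblems solved as in \cite{CJST}, takes time $\tO(nd\sqrt\kappa+\sqrt{nd(n+d)\kappa\Gamma})$; see \cite[Table~1]{CJJS24}. Carmon, Jambulapati, Jin and Sidford \cite{CJJS21} combined acceleration over small balls \cite{Ball} with variance reduction and obtained $\tO(nd\Gamma^{1/3}+d\sqrt{n\Gamma})$. They later enlarged the balls by maintaining sketches of the linearized components, which gave $\tO(nd\kappa^{1/3}+d\Gamma+n\Gamma\kappa^{-2/3})$ \cite{CJJS24}. The last term is the cost of their data structure. They note that their earlier variance reduction does not work in the larger balls, and leave the combination open. For linear components, the number of matrix-vector products has since been reduced \cite{KOS}, but that work does not claim a better running time.

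We obtain the running time
\begin{equation}\label{eq:headline}
\tO\big(nd\kappa^{1/3}+d\sqrt{n\Gamma}\big).
\end{equation}
Thus we get variance reduction in the larger balls, and we also remove the data structure term. Since $\sqrt{n\Gamma}\le n+\Gamma$, the bound \eqref{eq:headline} never exceeds any of the four bounds above, up to logarithmic factors. It can be polynomially smaller than all of them at once. For $d=n$, $\kappa=n^{3/4}$ and $\Gamma=n^{3/2}$, it is $\tO(n^{9/4})$, while the best of the four is $\tO(n^{5/2})$. The first term of \eqref{eq:headline} is necessary. We do not show that the second is, and methods with logarithmic dependence on $1/\delta$ remain preferable for very small $\delta$.

The minimal bounding sphere is the best known instance of the problem. A $(1+\varepsilon)$-approximation can be found in time $\tO(nd/\sqrt\varepsilon)$ \cite{SVZ,GKK}, $\tO(nd+n\sqrt{d/\varepsilon})$ \cite{ALY} or $\tO(nd+d/\varepsilon+nd^{2/3}\varepsilon^{-1/3})$ \cite{CJJS24}. In that problem the components differ only by affine functions. Our method needs no such structure, so we treat a version with a different metric at each point.

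The method splits the requirement for a good step into two conditions. One is a smooth weighted sum, to which variance reduction applies. The other is a maximum of affine functions that only has to stay below a constant. We derive these conditions in Section~\ref{sec:smooth}. In Section~\ref{sec:max}, we construct a substitute for the subgradients of that maximum, at an amortized cost of $\tO(d)$ each. Section~\ref{sec:acc} proves the main theorem, and Section~\ref{sec:mbs} gives the application.

\subsection{Problem Description}
For $n\ge2$, we minimize
\[
f(x)=\max_{1\le i\le n}f_i(x)
\]
over a compact convex search domain $\KK\subset\RR^d$, and denote the minimizer by $x^*$. Each $f_i$ is $\alpha$-strongly convex and has a $\beta$-Lipschitz gradient on $\RR^d$, and $\|\nabla f_i\|\le L$ on $\KK$. Second derivatives are not needed. We assume that projecting onto the intersection of $\KK$ with a ball takes $O(d)$ operations, as it does when $\KK$ is a ball. The unconstrained problem is covered by a ball $\KK$ that contains its solution.

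An \emph{evaluation} returns $f_i(x)$ and $\nabla f_i(x)$ for one pair $(i,x)$. A \emph{pass} is a budget of $n$ evaluations and $nd$ further operations, which is the cost of one iteration in \cite{GKK} up to a constant. We use real arithmetic, with unit cost for elementary functions and uniform random numbers. The notation $\tO$ hides a fixed power of the logarithms of $n$, of the accuracy and conditioning ratios in the bound, and of the inverse failure probability. We write $a_+=\max\{a,0\}$ and $D_F(w,y)=F(w)-F(y)-\ip{\nabla F(y)}{w-y}$.

\section{One Step on the Smooth Approximation}\label{sec:smooth}
We begin with a level problem in which strong convexity plays no part. Let $\XX$ be a compact convex set of diameter at most $R$, on which $\|\nabla f_i\|\le L$ and onto which we can project in $O(d)$ operations. A level $\tau$ is \emph{attainable} if $f(x^\circ)\le\tau$ for some $x^\circ\in\XX$. In that case we fix such an $x^\circ$, and we seek $x\in\XX$ with $f(x)\le\tau+\delta$.

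As in \cite{GKK}, we measure progress by
\[
g_s(x)=\frac1s\log\sum_{i=1}^n e^{sf_i(x)},\qquad f\le g_s\le f+\frac{\log n}{s}.
\]
Set $s=(2+\log n)/\delta$. Let $N\ge1$ be the smallest power of two such that
\begin{equation}\label{eq:N}
N^3\ge s\beta R^2,\qquad nN^2\ge(s\beta+s^2L^2)R^2,
\end{equation}
and put $\theta=1/N$ and $\lambda=N/R^2$.

\begin{definition}\label{def:delta}
Given the current point $x\in\XX$, let $x[u]=(1-\theta)x+\theta u$ and
\[
p_i=\frac{e^{(1-\theta)sf_i(x)}}{\sum_j e^{(1-\theta)sf_j(x)}},\qquad
\Delta_i(u)=s\big(f_i(x[u])-(1-\theta)f_i(x)-\theta\tau\big).
\]
\end{definition}

Each $\Delta_i$ is convex and $b$-smooth on $\RR^d$ with $b=s\beta/N^2$. Its gradient norm on $\XX$ is at most $G=sL/N$. By \eqref{eq:N},
\begin{equation}\label{eq:consts}
b\le\lambda,\qquad GR\le\sqrt n,\qquad N(G^2+b)\le n\lambda.
\end{equation}

\begin{lemma}\label{lem:progress}
If $\tau$ is attainable, then $\Delta_i(x^\circ)\le0$ for all $i$. For every $u\in\XX$,
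\[
g_s(x[u])\le(1-\theta)g_s(x)+\theta\Big(\tau+\frac{\log n}{s}\Big)+\frac1s\log\sum_i p_ie^{\Delta_i(u)}.
\]
\end{lemma}
\begin{proof}
The first claim is the convexity of $f_i$. For the second, write
\[
\sum_i e^{sf_i(x[u])}=e^{s\theta\tau}\Big(\sum_j e^{(1-\theta)sf_j(x)}\Big)\sum_i p_ie^{\Delta_i(u)}.
\]
By H\"older's inequality, the middle factor is at most $n^\theta e^{(1-\theta)sg_s(x)}$.
\end{proof}

\subsection{Splitting the Step into a Sum and a Maximum}
An exponential sum like the one in Lemma~\ref{lem:progress} is minimized in \cite{CJJS21}, on a ball so small that all exponents are bounded. We instead truncate the exponential and impose the bound on the exponents as a separate condition. Let
\[
\phi(t)=e^t-1\ \text{ for }t\le1,\qquad \phi(t)=et-1\ \text{ for }t>1.
\]
This function is convex, $0<\phi'\le e$, and $\phi'$ is $e$-Lipschitz.

The algorithm keeps a second point $v\in\XX$, at which it linearizes the $\Delta_i$. If some $\Delta_i(v)$ exceeds $\sqrt n$, then $\tau$ is not attainable, by Lemma~\ref{lem:progress} and \eqref{eq:consts}. We assume below that this does not occur.

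\begin{definition}\label{def:SP}
For $u\in\XX$ and $\omega\in\Omega=\{\frac14,\frac12,1,2,\dots,N\}$, let
\begin{gather*}
\ell_i(u)=\max\{\Delta_i(v),-\sqrt n\}+\ip{\nabla\Delta_i(v)}{u-v},\qquad m(u)=\max_i\,(\ell_i(u))_+,\\
S(u)=\sum_i p_i\phi(\Delta_i(u)),\qquad P(u)=m(u)+\frac\lambda2\|u-v\|^2,\qquad H_\omega=\omega S+P.
\end{gather*}
\end{definition}

All these functions are convex, $S\ge-1$ and $P\ge0$. From \eqref{eq:consts} we get
\begin{equation}\label{eq:dominate}
|\ell_i|\le2\sqrt n\quad\text{and}\quad\Delta_i\le P\quad\text{on }\XX.
\end{equation}
Suppose that $\tau$ is attainable. Then $S(x^\circ)\le0$. Also $\ell_i(x^\circ)\le0$: this follows from convexity if $\Delta_i(v)\ge-\sqrt n$, and from $GR\le\sqrt n$ otherwise. Hence
\begin{equation}\label{eq:comparator}
H_\omega(x^\circ)\le\frac\lambda2\|x^\circ-v\|^2.
\end{equation}

Since $S$ may be negative, a small value of a single $H_\omega$ does not bound $P$. Small values for all the weights suffice for a step.

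\begin{lemma}\label{lem:mix}
Given points $w_\omega\in\XX$ with $H_\omega(w_\omega)\le1/6$ for all $\omega\in\Omega$, we can form a convex combination $u$ of at most two of them such that
\[
g_s(x[u])\le(1-\theta)g_s(x)+\theta\Big(\tau+\frac{1+\log n}{s}\Big).
\]
\end{lemma}
\begin{proof}
It is enough to ensure $P(u)\le1$ and $S(u)\le\theta$. Indeed, \eqref{eq:dominate} then gives $\Delta_i(u)\le1$ for all $i$, so $\sum_ip_ie^{\Delta_i(u)}=1+S(u)\le e^\theta$, and Lemma~\ref{lem:progress} applies.

Take the largest $\omega$ with $P(w_\omega)\le1/2$. One exists, since $P(w_{1/4})\le1/6+1/4$. We have $\omega S(w_\omega)\le1/6$, so $u=w_N$ works if $\omega=N$. Otherwise $P':=P(w_{2\omega})>1/2$, and
\[
\omega S(w_{2\omega})\le\frac12\Big(\frac16-P'\Big)\le-\frac{P'}3.
\]
Let $u=(2P'w_\omega+w_{2\omega})/(1+2P')$. Convexity gives $S(u)\le0$ and $P(u)\le2P'/(1+2P')\le1$.
\end{proof}

The next lemma supplies the inequality on which variance reduction rests. We prove it directly, because the gradient bound holds only on $\XX$.

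\begin{lemma}\label{lem:smooth}
Let $\omega\in\Omega$, $F_i=\omega\,\phi\circ\Delta_i$ and $M=en\lambda$. For $w,y\in\XX$,
\[
\frac1{2M}\|\nabla F_i(w)-\nabla F_i(y)\|^2\le D_{F_i}(w,y)\le\frac M2\|w-y\|^2.
\]
\end{lemma}
\begin{proof}
We have $D_{F_i}(w,y)=\omega(A+B)$, where
\[
A=D_\phi(\Delta_i(w),\Delta_i(y)),\qquad B=\phi'(\Delta_i(y))\,D_{\Delta_i}(w,y).
\]
Here $A\le\frac e2G^2\|w-y\|^2$ and $B\le\frac e2b\|w-y\|^2$. Since $e\omega(G^2+b)\le M$ by \eqref{eq:consts}, the upper bound follows.

A convex function $F$ that is $b$-smooth on the whole space satisfies $\|\nabla F(w)-\nabla F(y)\|^2\le2bD_F(w,y)$ \cite[Theorem~2.1.5]{NesterovBook}. We apply this to $\phi$ and to $\Delta_i$ in the identity
\[
\frac{\nabla F_i(w)-\nabla F_i(y)}{\omega}=\big(\phi'(\Delta_i(w))-\phi'(\Delta_i(y))\big)\nabla\Delta_i(w)+\phi'(\Delta_i(y))\big(\nabla\Delta_i(w)-\nabla\Delta_i(y)\big).
\]
The right side has norm at most $G\sqrt{2eA}+\sqrt{2ebB}\le\sqrt{2e(G^2+b)(A+B)}$, which gives the lower bound.
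\end{proof}

\section{Sampling the Max Operator}\label{sec:max}
An exact subgradient of $m$ costs $nd$ operations, and we will need about $n$ of them per step. However, we only need to control $m$ at the \emph{average} of the query points. At that average, the positive values of an affine function are offset by its negative values. We may therefore watch an index less closely once it has accumulated large values, provided that we raise its sampling weight when those values are positive. The procedure below does this by combining approximate counting \cite{Morris} with weight doubling \cite{Clarkson}.

\subsection{Selecting the Indices}
Vectors $r_1,\dots,r_T\in[-1,1]^n$ arrive one at a time, and each may depend on the earlier rounds. Let $J=\lceil\log_2T\rceil$, $\Lambda=\lceil\log_2(8nT^2)\rceil$ and $C=8(J+1)$.

\begin{definition}\label{def:selector}
The \emph{selector} stores a scale $j_i\in\{0,\dots,J\}$ for each index $i$, and counters $k^+_{ij},k^-_{ij}$ for $0\le j\le J$. All start at zero. In round $t$, it does the following with fresh randomness.
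\begin{enumerate}
\item It draws $j$ uniformly from $\{0,\dots,J\}$ and returns an index $i_t$, equal to $i$ with probability $\pi_{ij}=2^{k^+_{ij}}/\sum_l2^{k^+_{lj}}$.
\item Independently for each $i$, it draws a Poisson number of \emph{hits} with mean $2^{-j_i}|r_{t,i}|$. It adds them to $k^+_{ij_i}$ if $r_{t,i}>0$, and to $k^-_{ij_i}$ otherwise.
\item For each $i$ with $j_i<J$ and $k^+_{ij_i}+k^-_{ij_i}\ge10\Lambda$, it increases $j_i$ by one.
\end{enumerate}
\end{definition}

\begin{lemma}\label{lem:selector}
The expected total number of hits is $O(n(J+1)\Lambda)$, and
\[
\EE\max_i\Big(\sum_{t=1}^Tr_{t,i}\Big)_+\le C\,\EE\sum_{t=1}^T(r_{t,i_t})_++4\Lambda+4.
\]
\end{lemma}
\begin{proof}
Generate the hits of index $i$ at scale $j$ by reading a unit-rate Poisson process on consecutive intervals, each of length at most one. The expected number of hits equals the expected length read. For $j<J$, this length is at most one plus the time of arrival number $10\Lambda$, so its mean is at most $10\Lambda+1$. For $j=J$, it is at most $2^{-J}T\le1$. This proves the first claim.

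Let $X_{ij}$ be the running sum of $2^{-j}r_{t,i}$ over the rounds that $i$ spends at scale $j$. A Poisson variable $Z$ with mean $\nu$ satisfies $\EE a^Z=e^{\nu(a-1)}$. Therefore
\[
e^{X_{ij}/2}\,(1/2)^{k^+_{ij}}\,(3/2)^{k^-_{ij}}
\]
is a martingale with mean one. By Markov's inequality, all these martingales end at or below $2^\Lambda$, except with probability at most $n(J+1)2^{-\Lambda}\le1/T$. When they do, taking logarithms gives
\begin{align*}
X_{ij}&\le(2\log3)k^+_{ij}+(2\log2)\Lambda-(2\log\tfrac32)(k^+_{ij}+k^-_{ij})\\
&\le3(k^+_{ij}-\Lambda)_++4\Lambda-\tfrac45(k^+_{ij}+k^-_{ij}).
\end{align*}
Define the potential
\[
\Phi=\sum_{j=0}^J2^j\log_2\Big(1+\sum_{i=1}^n2^{k^+_{ij}-\Lambda}\Big),
\]
which is at least $\sum_j2^j(k^+_{ij}-\Lambda)_+$ for every $i$. Index $i$ has received at least $10\Lambda$ hits at each scale below its final scale $j_i$. So, at the end,
\begin{equation}\label{eq:sumr}
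\sum_tr_{t,i}=\sum_{j\le j_i}2^jX_{ij}\le3\Phi+4\Lambda(2^{j_i+1}-1)-8\Lambda(2^{j_i}-1)=3\Phi+4\Lambda.
\end{equation}

It remains to bound $\EE\Phi$. Initially $\Phi\le2^{J+1}n2^{-\Lambda}/\log2\le1$. In round $t$, the weight $2^{k^+_{ij}}$ is multiplied in expectation by at most
\[
\exp\big(2^{-j}(r_{t,i})_+\big)\le1+(e-1)2^{-j}(r_{t,i})_+.
\]
By concavity of the logarithm, the conditional expected increase of $\Phi$ is at most
\[
\frac{e-1}{\log2}\sum_{j,i}\pi_{ij}(r_{t,i})_+\le\frac52(J+1)\,\EE\big[(r_{t,i_t})_+\mid r_t,\text{ earlier rounds}\big].
\]
Sum over $t$ and insert the result in \eqref{eq:sumr}. The exceptional event contributes at most $T\cdot(1/T)=1$ to the expectation.
\end{proof}

\subsection{Generating the Hits}
There are few hits, and we now locate them without computing $r_t$. Sketches of matrix-vector products serve a similar purpose in \cite{BLSS,CJJS24}. We follow \cite{CJJS24} in using rejection to keep the queries independent of the sketches.

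\begin{lemma}\label{lem:sketch}
Suppose that $r_{t,i}=\varrho_i(z_t)$ for given affine functions $\varrho_i$ on $\RR^{d+1}$, where $z_t$ is determined by $i_1,\dots,i_{t-1}$ and by randomness external to the selector. For every $\zeta\in(0,1)$, there is an implementation that can be coupled with the selector so that both return the same indices on an event $\mathcal E$ of probability at least $1-\zeta$. Its operation count $\mathcal T$ satisfies
\[
\EE[\mathcal T\mathbf 1_{\mathcal E}]\le(n+T)\,d\cdot\operatorname{polylog}(nT/\zeta).
\]
\end{lemma}
\begin{proof}
Place the indices at the leaves of a complete binary tree of height $h=\lceil\log_2n\rceil$, padded with zero functions. For a node $V$, let $\sigma_V=\sum_{i\in V}2^{-j_i}|\varrho_i(z_t)|$, where the sum is over the leaves below $V$.

We estimate $\sigma_V$ with Indyk's sketch \cite{Indyk}. Draw independent standard Cauchy variables $\chi_{il}$ for $1\le l\le Q$, and store at $V$ the $Q$ affine functions $\sum_{i\in V}\chi_{il}2^{-j_i}\varrho_i$. For fixed scales and a fixed point, their values are independent copies of $\sigma_V$ times a standard Cauchy variable. The absolute value of such a variable has median one and density bounded below near one. By Hoeffding's inequality, for $Q=O(h^2\log(nT/\zeta))$ the median of the $Q$ absolute values is within a factor $1\pm1/(3h)$ of $\sigma_V$, except with probability $\zeta/(2nT)$. Dividing by $1-1/(3h)$ then gives an estimate with
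\begin{equation}\label{eq:accurate}
\sigma_V\le\hat\sigma_V\le(1+1/h)\sigma_V.
\end{equation}
At the leaves we use the exact value. Call a round \emph{accurate} if \eqref{eq:accurate} holds at all nodes.

Put $U_V=(1+1/h)^{\operatorname{height}(V)}\hat\sigma_V$. In an accurate round, $U_V$ is at least the sum of the values at the two children of $V$, and $U_{\rm root}\le2e\,\sigma_{\rm root}$. Start a Poisson number of tokens at the root, with mean $U_{\rm root}$. A token at $V$ moves to a child $V'$ with probability $U_{V'}/U_V$ and is discarded with the remaining probability. We halt if these probabilities are invalid. By Poisson thinning, in an accurate round the leaves receive independent Poisson numbers of tokens with means exactly $2^{-j_i}|r_{t,i}|$. We use these tokens as the hits.

Conditional on the Cauchy variables and the past, an accurate round thus has the law in Definition~\ref{def:selector}. We can therefore couple the implementation with an exact run that is independent of the Cauchy variables, so that they agree until the first inaccurate round. Let $\mathcal E$ be the event that every round of the exact run is accurate. By independence and a union bound, $\Pr(\mathcal E)\ge1-\zeta$.

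Building the tree costs $O(nQd)$. Each of the at most $nJ$ changes of scale costs $O(hQd)$. We compute estimates only at the root and at the children of visited nodes, so each round costs $O(Qd)$ plus $O(hQd)$ per token. Before the first inaccurate round, the expected number of tokens is at most $2e$ times the expected number of hits, which Lemma~\ref{lem:selector} bounds. Finally, one tree of partial sums per scale implements the first step of the selector in $O(h)$ operations per draw or counter update.
\end{proof}

A scalar threshold turns the selector into a substitute for subgradients. Until Lemma~\ref{lem:level}, expectations refer to the exact selector.

\begin{corollary}\label{cor:subgrad}
Let $W=2\sqrt n$. Using one selector and $O(d)$ further operations per round, we can answer adaptively chosen points $u_1,\dots,u_T\in\XX$ with vectors $h_t$ such that $\|h_t\|\le CG$ and, for every fixed $z\in\XX$,
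\[
\EE\,m\Big(\frac1T\sum_tu_t\Big)\le m(z)+\frac1T\,\EE\sum_t\ip{h_t}{u_t-z}+\frac{CW}{\sqrt T}+\frac{8W(\Lambda+1)}T.
\]
\end{corollary}
\begin{proof}
Keep a number $a_t\in[0,W]$, with $a_1=0$. Give the selector the vector $r_{t,i}=(\ell_i(u_t)-a_t)/(2W)$, whose entries lie in $[-1,1]$ by \eqref{eq:dominate}. Consider the convex function
\[
c_t(u,a)=a+C(\ell_{i_t}(u)-a)_+.
\]
Its subgradient $(h_t,\gamma_t)$ at $(u_t,a_t)$ is taken to be $(C\nabla\ell_{i_t},1-C)$ if $\ell_{i_t}(u_t)>a_t$, and $(0,1)$ otherwise. Return $h_t$, and let $a_{t+1}$ be the projection of $a_t-W\gamma_t/(C\sqrt T)$ onto $[0,W]$.

Since $m(z)\in[0,W]$ and $|\gamma_t|\le C$, telescoping $(a_t-m(z))^2$ gives $\sum_t\gamma_t(a_t-m(z))\le CW\sqrt T$. As $c_t(z,m(z))=m(z)$, we obtain
\[
\sum_tc_t(u_t,a_t)\le Tm(z)+\sum_t\ip{h_t}{u_t-z}+CW\sqrt T.
\]
On the other hand, the $\ell_i$ are affine and $a_t\ge0$, so
\[
T\,m\Big(\frac1T\sum_tu_t\Big)\le\sum_ta_t+2W\max_i\Big(\sum_tr_{t,i}\Big)_+.
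\]
By Lemma~\ref{lem:selector}, the right side has expectation at most $\EE\sum_tc_t(u_t,a_t)+8W(\Lambda+1)$.
\end{proof}

\section{Accelerated Optimization with Sampled Gradients}\label{sec:acc}
\subsection{The Inner Loop}
Fix $x$, $v$ and $\omega$, and write $F=\sum_ip_iF_i=\omega S$. We use the gradient estimator of \cite{SVRG}, with query points pulled toward the anchor as in \cite{Katyusha,MiG}. As in \cite{Lan,CJJS24}, the loop returns two points. One controls a function value and the other controls a distance.

The routine $\mathrm{Epoch}_\omega(w,u)$ takes $w,u\in\XX$. It computes $\nabla F(w)$, starts a fresh selector, and sets $u_1=u$ and $\eta=2/(\lambda T)$. For $t=1,\dots,T$, it obtains $h_t$ from Corollary~\ref{cor:subgrad}, draws an index $i$ from $p$ independently, and computes
\begin{align*}
y_t&=(w+u_t)/2,\qquad q_t=\nabla F(w)+\nabla F_i(y_t)-\nabla F_i(w),\\
u_{t+1}&=\operatorname*{arg\,min}_{z\in\XX}\Big\{\ip{q_t+h_t}{z}+\frac\lambda2\|z-v\|^2+\frac1{2\eta}\|z-u_t\|^2\Big\}.
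\end{align*}
This minimization is one projection onto $\XX$. With $\bar u=T^{-1}\sum_{t=1}^Tu_{t+1}$, the routine returns
\[
w^+=(w+\bar u)/2,\qquad u^+=(2\bar u+u_{T+1})/3.
\]

\begin{lemma}\label{lem:epoch}
For $\xi\in(0,1)$, a length $T=O(n\xi^{-2}\log^2(n/\xi))$ ensures that, for every fixed $z\in\XX$,
\[
2\,\EE H_\omega(w^+)+\frac{3\lambda}4\EE\|u^+-z\|^2\le H_\omega(w)+H_\omega(z)+\frac\lambda4\|u-z\|^2+\xi.
\]
\end{lemma}
\begin{proof}
Let $d_t=u_{t+1}-u_t$ and $y_{T+1}=(w+u_{T+1})/2$, so that $y_{t+1}-y_t=d_t/2$. Lemma~\ref{lem:smooth} and Young's inequality give
\[
2F(y_{t+1})\le2F(y_t)+\ip{q_t}{d_t}+\frac{\|q_t-\nabla F(y_t)\|^2}{2M}+\frac{3M}4\|d_t\|^2.
\]
Since $y_t$ is the midpoint of $w$ and $u_t$, convexity gives
\[
2F(y_t)\le F(w)-D_F(w,y_t)+F(z)+\ip{\nabla F(y_t)}{u_t-z}.
\]
Given the past, $q_t$ has mean $\nabla F(y_t)$, and its variance is at most $2MD_F(w,y_t)$ by Lemma~\ref{lem:smooth}. The variance term therefore cancels in expectation, leaving
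\begin{equation}\label{eq:Fstep}
2\,\EE F(y_{t+1})\le F(w)+F(z)+\EE\ip{q_t}{u_{t+1}-z}+\frac{3M}4\EE\|d_t\|^2.
\end{equation}
For the max term, Young's inequality gives
\begin{equation}\label{eq:hstep}
\ip{h_t}{u_t-z}\le\ip{h_t}{u_{t+1}-z}+\eta C^2G^2+\frac1{4\eta}\|d_t\|^2.
\end{equation}
The objective that defines $u_{t+1}$ is $(\lambda+1/\eta)$-strongly convex, so
\begin{equation}\label{eq:three}
\begin{aligned}
\ip{q_t+h_t}{u_{t+1}-z}+\frac\lambda2\|u_{t+1}-v\|^2
\le{}&\frac\lambda2\|z-v\|^2-\frac\lambda2\|z-u_{t+1}\|^2\\
&+\frac{\|z-u_t\|^2-\|z-u_{t+1}\|^2-\|d_t\|^2}{2\eta}.
\end{aligned}
\end{equation}

Take $T\ge6en$. Then $\eta\le1/(3M)$, and the terms in $\|d_t\|^2$ have a nonpositive sum. Add \eqref{eq:Fstep}--\eqref{eq:three}, average over $t$, and apply Corollary~\ref{cor:subgrad} and Jensen's inequality. The point $\bar u$ is within $R/T$ of the average in that corollary, and $m$ is $G$-Lipschitz. Since $1/(2\eta T)=\lambda/4$, we obtain
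\[
\EE\Big[2F(w^+)+P(\bar u)+\frac\lambda2\|z-\bar u\|^2+\frac\lambda4\|z-u_{T+1}\|^2\Big]\le F(w)+H_\omega(z)+\frac\lambda4\|z-u\|^2+\xi',
\]
where
\[
\xi'=\eta C^2G^2+\frac{GR}T+\frac{CW}{\sqrt T}+\frac{8W(\Lambda+1)}T.
\]
By \eqref{eq:consts}, $\eta G^2\le2n/T$ and $GR\le\sqrt n$. Hence $\xi'=O\big((n/T)\log^2T+\sqrt{n/T}\log(nT)\big)$, which is at most $\xi$ for the stated $T$ with a sufficiently large constant.

Finally, add $P(w)$ to both sides and use $2P(w^+)\le P(w)+P(\bar u)$. Convexity of the squared norm combines the two distance terms on the left into $\frac{3\lambda}4\|z-u^+\|^2$.
\end{proof}

\subsection{Algorithm Description}
Algorithm~\ref{alg:level} approximately minimizes $H_\omega$ for each weight. If all the values are small, Lemma~\ref{lem:mix} improves $x$. If one value is large, a further epoch moves $v$ toward $x^\circ$. The condition $N^3\ge s\beta R^2$ is the cube-root balance of ball acceleration \cite{Ball}, at the ball radius used in \cite{CJJS24}.

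\begin{algorithm}[t]
\caption{Level Solver}\label{alg:level}
\KwIn{the set $\XX$, the bounds $R,L,\beta$, a level $\tau$ and a tolerance $\delta$.}
Compute $s,N,\lambda$ as in Section~\ref{sec:smooth}, and set $\xi=1/(500|\Omega|)$\;
Choose $T$ by Lemma~\ref{lem:epoch}, and choose any $x=v\in\XX$\;
\For{$I=\lceil70N\log(3+sLR)\rceil$ iterations}{
 Form the functions in Definitions~\ref{def:delta} and~\ref{def:SP}, and stop if $\max_i\Delta_i(v)>\sqrt n$\;
 \ForEach{$\omega\in\Omega$}{
  Starting from $(w,u)=(v,v)$, repeat $(w,u)\leftarrow\mathrm{Epoch}_\omega(w,u)$ a total of $\lceil\log_2(4N\sqrt n/\xi)\rceil$ times, and set $w_\omega=w$\;
 }
 \eIf{$H_\omega(w_\omega)\le1/6$ for all $\omega\in\Omega$}{
  ($x$-step) Set $x\leftarrow x[u]$, with $u$ from Lemma~\ref{lem:mix}\;
 }{
  ($v$-step) Pick $\omega$ with $H_\omega(w_\omega)>1/6$, run $(w^+,u^+)=\mathrm{Epoch}_\omega(w_\omega,v)$, and set $v\leftarrow u^+$\;
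 }
}
\KwOut{$x$.}
\end{algorithm}

\begin{lemma}\label{lem:level}
Algorithm~\ref{alg:level} can be implemented within $\tO(N)$ passes so that, if $\tau$ is attainable, its output satisfies $f(x)\le\tau+\delta$ with probability at least $1/2$.
\end{lemma}
\begin{proof}
Assume first that $\tau$ is attainable and that the selectors are exact. The algorithm then does not stop early. Condition on the state at the start of an iteration.

Let $z_\omega$ minimize $H_\omega$ over $\XX$, and put
\[
\Psi(w,u)=H_\omega(w)-H_\omega(z_\omega)+\frac\lambda4\|u-z_\omega\|^2.
\]
Lemma~\ref{lem:epoch} with $z=z_\omega$ gives $2\,\EE\Psi(w^+,u^+)\le\Psi(w,u)+\xi$. The function $\omega S+m$ is $(eN+1)G$-Lipschitz, so $\Psi(v,v)\le(eN+1)\sqrt n+N/4\le4N\sqrt n$. Consequently, the errors $e_\omega=H_\omega(w_\omega)-H_\omega(z_\omega)\ge0$ satisfy $\EE e_\omega\le2\xi$.

Let $V=\frac{3\lambda}4\|v-x^\circ\|^2$, and let $V^+$ be its value after the iteration. An $x$-step leaves $V$ unchanged. For a $v$-step, condition also on the points $w_\omega$ and apply Lemma~\ref{lem:epoch} with $u=v$ and $z=x^\circ$. By \eqref{eq:comparator} and $H_\omega(w^+)\ge H_\omega(w_\omega)-e_\omega$,
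\[
\EE V^+-V\le\xi+2e_\omega-H_\omega(w_\omega)\le\xi+2\sum_{\omega'\in\Omega}e_{\omega'}-\frac16.
\]
Now average over the points $w_\omega$. Since $(1+4|\Omega|)\xi\le1/100$,
\[
\EE V^+\le V+\frac1{100}-\frac16\Pr(v\text{-step}).
\]
Initially $V\le3N/4$, and always $V\ge0$. As $I\ge70N$, the expected number of $v$-steps is at most $4.5N+0.06I\le I/8$. By Markov's inequality, with probability at least $3/4$ there are at least $I/2$ $x$-steps.

Put $Y=g_s(x)-\tau-(1+\log n)/s$. Initially $Y\le f(x)-f(x^\circ)\le LR$. A $v$-step leaves $Y$ unchanged, and by Lemma~\ref{lem:mix} an $x$-step replaces it by at most $(1-\theta)Y$. After $I/2$ or more $x$-steps, $Y\le LR\,e^{-I/(2N)}\le1/s$. Then $f(x)\le g_s(x)\le\tau+\delta$.

We turn to the cost. There are at most $E=\tO(N)$ epochs, each of length $T=\tO(n)$. Apart from its selector, an epoch uses $O(n+T)$ evaluations and $\tO((n+T)d)$ operations. Forming $p$ and the $\ell_i$, and evaluating each $H_\omega(w_\omega)$, take $O(1)$ passes apiece.

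Implement each selector by Lemma~\ref{lem:sketch} with $\zeta=1/(10E)$. All couplings then succeed with probability at least $9/10$, and the expected cost on that event is $\tO(N)$ passes. Stop the run, returning the current $x$, if it exceeds ten times this bound. The cost is now bounded on every run and for every $\tau$. For attainable $\tau$, the success probability is at least $3/4-1/10-1/10>1/2$.
\end{proof}

A search over the level gives a guarantee that needs only convexity.

\begin{corollary}\label{cor:convex}
Let the $f_i$ be convex and $\beta$-smooth, and let $\XX$ be as in Section~\ref{sec:smooth}. With probability at least $1-\zeta$, we find $x\in\XX$ with $f(x)\le\min_\XX f+\delta$ within
\[
\tO\Big(1+\Big(\frac{\beta R^2}\delta\Big)^{1/3}+\sqrt{\frac{\beta R^2}{n\delta}}+\frac{LR}{\delta\sqrt n}\Big)
\]
passes.
\end{corollary}
\begin{proof}
Start with any $x\in\XX$ and the lower bound $l=f(x)-LR$. While $f(x)-l>\delta$, set $\tau=(f(x)+l)/2$ and run Algorithm~\ref{alg:level} several times with tolerance $\delta/4$. If some output has value at most $\tau+\delta/4$, it replaces $x$. Otherwise set $l=\tau$.

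In either case, $f(x)-l$ falls to at most $3/4$ of its value. So at most $B=O(\log(2+LR/\delta))$ levels are tried. The bound $l\le\min_\XX f$ can fail only if every run fails at an attainable level. With $\lceil\log_2(B/\zeta)\rceil$ runs per level, this has probability at most $\zeta$. The cost follows from Lemma~\ref{lem:level} and \eqref{eq:N}.
\end{proof}

\begin{theorem}\label{thm:main}
Let $\kappa=\beta/\alpha$ and $\Gamma=L^2/(\alpha\delta)$. For every $\delta>0$ and $\zeta\in(0,1)$, a randomized algorithm returns $x\in\KK$ with $f(x)-f(x^*)\le\delta$, with probability at least $1-\zeta$, within
\[
\tO\Big(\kappa^{1/3}+\sqrt{\frac{\kappa+\Gamma}{n}}\Big)
\]
passes. That is, it makes $\tO(n\kappa^{1/3}+\sqrt{n(\kappa+\Gamma)})$ evaluations, and its other operations number at most $d$ times this bound.
\end{theorem}
\begin{proof}
For $x\in\KK$ we have
\[
\frac\alpha2\|x-x^*\|^2\le f(x)-f(x^*)\le L\|x-x^*\|.
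\]
Hence any starting point $x_0\in\KK$ has gap at most $\delta_0=2L^2/\alpha$. Let $\delta_k=2^{-k}\delta_0$. If $x_{k-1}$ has gap at most $\delta_{k-1}$, then $x^*$ lies in
\[
\XX_k=\big\{x\in\KK:\|x-x_{k-1}\|\le2\sqrt{\delta_k/\alpha}\big\}.
\]
In stage $k$, obtain $x_k$ from Corollary~\ref{cor:convex} on $\XX_k$, with $R=4\sqrt{\delta_k/\alpha}$, tolerance $\delta_k$ and failure probability $\zeta/(2k^2)$. For these parameters,
\[
\frac{\beta R^2}{\delta_k}=16\kappa,\qquad\frac{L^2R^2}{\delta_k^2}=\frac{16L^2}{\alpha\delta_k}.
\]
Stop once $\delta_k\le\delta$. There are $O(\log(2+\Gamma))$ stages, each with $\delta_k>\delta/2$, and their failure probabilities sum to less than $\zeta$.
\end{proof}

\subsubsection{Computational Cost and Its Optimality}
\begin{corollary}\label{cor:time}
If an evaluation takes time $cd$ with $c\ge1$, the total running time is
\[
\tO\Big(cd\big(n\kappa^{1/3}+\sqrt{n(\kappa+\Gamma)}\big)\Big).
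\]
\end{corollary}
\begin{proof}
Each pass in Theorem~\ref{thm:main} takes time $O(cnd)$.
\end{proof}

We compare this with the lower bound of \cite[Theorem~3 and Table~1]{CJJS21}. It concerns convex, $1$-Lipschitz, $\beta_0$-smooth components on the unit ball, in sufficiently high dimension. For $\epsilon<\beta_0\le1/\epsilon$, every randomized algorithm needs $\Omega(n(\beta_0/\epsilon)^{1/3})$ evaluations to reach a gap $\epsilon$.

Add $\frac\epsilon2\|x\|^2$ to every component. A gap $\delta=\epsilon/2$ for the new problem gives a gap $\epsilon$ for the old one, and the new problem has $\kappa=1+\beta_0/\epsilon$ and $\Gamma=\Theta(\epsilon^{-2})$. Thus $\Omega(n\kappa^{1/3})$ evaluations are necessary when $\kappa\le\Gamma$ and $\Gamma$ exceeds a constant. If also $\Gamma\le n\kappa^{2/3}$, our entire running time is within logarithmic factors of the time needed just to make these evaluations.

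\subsubsection{Running without a Prescribed Gap}
\begin{corollary}
A single run that is not given $\delta$ satisfies the guarantee of Theorem~\ref{thm:main} for all $\delta>0$ simultaneously, with probability at least $1-\zeta$.
\end{corollary}
\begin{proof}
The stages in the proof of Theorem~\ref{thm:main} use $\delta$ only to stop. Run them indefinitely. Their failure probabilities still sum to less than $\zeta$.
\end{proof}

\section{$(1+\varepsilon)$-Approximation of Bounding Spheres}\label{sec:mbs}
Let $b_1,\dots,b_n\in\RR^d$ be points, each with a symmetric matrix $A_i$ whose eigenvalues lie in $[1,\kappa]$. We minimize
\[
f(x)=\max_{1\le i\le n}(x-b_i)^TA_i(x-b_i)
\]
over $\RR^d$, and call $\rho=\sqrt{\min f}$ the minimal radius. Identity matrices give the ordinary minimal bounding sphere, and multiples of the identity give the weighted one-center problem. Suppose that a product with $A_i$ takes time $cd$.

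\begin{theorem}
For $0<\varepsilon\le1$, with probability at least $1-\zeta$, we find a center $x$ with $\sqrt{f(x)}\le(1+\varepsilon)\rho$ in time
\[
\tO\Big(cd\big(n\kappa^{1/3}+\sqrt{n\kappa(\kappa+1/\varepsilon)}\big)\Big).
\]
\end{theorem}
\begin{proof}
Here $\alpha=2$ and $\beta=2\kappa$. Every point is within Euclidean distance $\rho$ of the optimal center, so $f(b_1)\le4\kappa\rho^2$. Run the stages of Theorem~\ref{thm:main} from $x_0=b_1$ and $\delta_0=f(b_1)$, taking $\XX_k$ to be the ball of radius $\sqrt{2\delta_k}$ around $x_{k-1}$.

Stop at the first $k$ with $\delta_k\le\varepsilon f(x_k)/2$. Since $f(x_k)\ge\rho^2$, this happens within $\lceil\log_2(8\kappa/\varepsilon)\rceil$ stages. If all stages succeed, then $(1-\varepsilon/2)f(x_k)\le\rho^2$, so $f(x_k)\le(1+\varepsilon)\rho^2$.

Corollary~\ref{cor:convex} needs a gradient bound only on $\XX_k$. Since $\|\nabla f_i\|^2\le4\kappa f_i$, we may use
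\[
L_k=2\sqrt{\kappa f(x_{k-1})}+2\kappa\sqrt{2\delta_k}.
\]
Stage $k$ is run only if $f(x_{k-1})<4\delta_k/\varepsilon$. With $R^2=8\delta_k$, we get $\beta R^2/\delta_k=16\kappa$ and $L_k^2R^2/\delta_k^2=O(\kappa/\varepsilon+\kappa^2)$. Corollary~\ref{cor:convex} now gives the stated time.
\end{proof}

For diagonal matrices with bounded $\kappa$, the time is $\tO(nd+d\sqrt{n/\varepsilon})$. This is nearly linear in the input size whenever $\varepsilon\ge1/n$.

\end{document}
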